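# Optimal Step-Size Control for the (1,λ)-Evolution Strategy on Convex Quadratics: One Eigenvalue for Convergence in Mean, Another for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best convergence rate that any step-size rule can give the isotropic $(1,\lambda)$-Evolution Strategy, $\lambda\ge2$, on every positive definite quadratic function in dimension $d\ge3$, up to factors depending only on $\lambda$. The rules may use the Hessian and the optimum. When no eigenvalue exceeds half the trace, the best rate in mean is of the order of the *smallest* Hessian eigenvalue over the trace, and the best almost sure rate is of the order of the *second smallest* eigenvalue over the trace. Otherwise both gain the same explicit logarithm. The two rates can therefore differ by an arbitrary factor in every dimension. We find the exact asymptotic constant of the almost sure rate when the largest eigenvalue is negligible against the trace and the second smallest against the average. For sufficiently ill-conditioned problems, a comparison-based rule with two parameters tuned to the spectrum reaches the second eigenvalue over the trace, up to the cube of a logarithm.

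**Keywords:** Evolution Strategy, progress rate, convergence rate, step-size control, ill-conditioning

## 1. INTRODUCTION

Progress rate theory asks how fast an Evolution Strategy (ES) can be when its step-size is well chosen. Auger and Hansen [4], building on [6], showed that the question has two answers, one for the mean and one for single runs. On the sphere they identified the step-size rule with the largest log-progress, and they found that the two progress rates agree in high dimension. They ended by proposing an extension of the theory to convex quadratic functions. We solve the resulting optimal control problem up to constants, and the agreement does not survive.

Let $d\ge3$, $\lambda\ge2$ and $f(x)=\frac12x^THx$. By rotation invariance we take $H=\mathrm{diag}(h_1,\dots,h_d)$ with $0<h_1\le\dots\le h_d$. From a fixed $X_0\ne0$, the $(1,\lambda)$-ES iterates

$$X_{n+1}=\arg\min\{f(y):\ y=X_n+\sigma_nN_n^k,\ 1\le k\le\lambda\},\tag{1}$$

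with independent standard Gaussian vectors $N^k_n$. A *rule* is any choice of $\sigma_n>0$ made before generation $n$ is sampled. It may use $H$, the optimum, the whole past and extra randomness. We consider two optimal rates:

1. $\rho_{\rm mean}$ is the supremum of all $r$ such that some rule gives $\limsup\frac1n\ln\mathbb E\|X_n\|\le-r$.
2. $\rho_{\rm as}$ is the supremum of all $r$ such that some rule gives $\limsup\frac1n\ln\|X_n\|\le-r$ almost surely.

Put $\tau=\mathrm{Tr}\,H$, $\tau'=\tau-h_d$ and

$$\Lambda=\frac1{h_d}\ln\frac{\tau}{\tau'},\qquad\text{so that}\qquad\frac1\tau\le\Lambda\le\frac1{\tau'}\le\frac1{h_2}.\tag{2}$$

Theorem 1 states that, up to factors depending only on $\lambda$,

$$\boxed{\rho_{\rm mean}\asymp h_1\Lambda,\qquad\rho_{\rm as}\asymp h_2\Lambda.}$$

Take the cigar function, $H=\mathrm{diag}(1,\kappa,\dots,\kappa)$. In mean, no rule beats the order $1/(d\kappa)$. Almost surely, step-size control alone reaches the order $1/d$, as on the sphere.

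Earlier work points to $h_1/\tau$ as the rate of an isotropic ES. Beyer and Melkozerov [5] predict it from mean-value dynamics. Jägersküpper [9] proved it for the $(1+1)$-ES with the one-fifth rule when there are two eigenvalues of multiplicity $d/2$. Morinaga et al. [12, 13] place the rate of the success-based $(1+1)$-ES, in sufficiently large dimension, between the orders $h_1/\tau$ and $1/d$. For non-elitist strategies, Markov chain methods give the existence of a rate [16] and, for suitable parameters, its sign [8]. The bounds known to us that hold for *all* rules [4, 10, 15] do not depend on $H$. Random step-sizes are known to accelerate gradient descent almost surely [3]. Our mechanism is a different one, the classical stabilization of a scalar system by multiplicative noise [11].

Section 2 isolates this mechanism, and Section 3 proves Theorem 1. Section 4 shows that $\rho_{\rm as}\sim2c_{1,\lambda}^2h_2/\tau$ when $h_d/\tau\to0$ and $dh_2/\tau\to0$. Section 5 treats recombination and gives the tuned comparison-based rule. Section 6 concludes.

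*Notation.* The positive constants $c,C$ depend only on $\lambda$ and may change from line to line. Subscripts show further dependence. We abbreviate the progress coefficient $c_{1,\lambda}$, the expected maximum of $\lambda$ standard normal variables, by $c_*$. Standard deviation is written $\mathrm{sd}$. The vector $x_I$ keeps the coordinates of $x$ in $I$, and $f_I(x)=f(x_I)$. We use two standard facts.

- **(LLN)** If the increments of $Z_n$ have bounded conditional variances and conditional means at least $r$, then $\liminf Z_n/n\ge r$ almost surely [17]. The same holds with the inequalities reversed and $\limsup$.
- **(SB)** A non-zero Gaussian vector $\xi$ satisfies $\mathbb P(\|\xi\|^2\le t\,\mathbb E\|\xi\|^2)\le C\sqrt t$, with an absolute constant [7].

## 2. AN INTRODUCTORY EXAMPLE

In very flat directions selection has almost no effect. Consider therefore the walk $Z_{n+1}=Z_n+\frac12\|Z_n\|N_n$ without selection. By convexity $\mathbb E\|Z_n\|$ never decreases. On the line the walk nevertheless converges to zero geometrically, while in the plane no choice of step-size gives positive log-progress.

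**PROPOSITION 1.**

1. *In $\mathbb R$, $\ \mathbb E\ln|1+N/2|\le-1/32$.*
2. *In $\mathbb R^2$, let $e$ be a unit vector and $\ell=\ln\|e+sN\|$. Then $\Gamma(s)=\mathbb E\ell$ is positive and increasing in $s>0$, and $\mathrm{sd}\,\ell\le C\min(1,s)$. For $s\le1$, $\ \|\ell-s\langle e,N\rangle\|_{L^2}\le Cs^2$.*

PROOF: By symmetry the first expectation equals $\frac12\mathbb E\ln|1-N^2/4|$. Now use $\ln|1-t|\le-t+t^2$ for $t\ge0$.

The mean of $\ln\|e+v\|$ over a circle $\|v\|=r$ is $\ln^+r$, so $\Gamma(s)=\mathbb E\ln^+(s\|N\|)$. For $s\le1$, Taylor's formula gives the $L^2$ estimate on $\{s\|N\|\le1/2\}$. The complement has probability $e^{-1/(8s^2)}$, and $\mathbb E\ell^4\le C$, so it contributes $O(s^2)$ as well. For $s\ge1$, $\ell-\ln s$ has bounded second moment. □

Thus the step-size can remove one flat direction without help from selection, but not two.

## 3. TWO EIGENVALUES FOR TWO TYPES OF CONVERGENCE

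**THEOREM 1.** *Let $\lambda\ge2$. There are $c,C>0$, depending only on $\lambda$, such that for all $d\ge3$, all positive definite $H$ and every rule,*

$$\liminf\tfrac1n\ln\mathbb E\|X_n\|\ge-Ch_1\Lambda,\qquad\liminf\tfrac1n\ln\|X_n\|\ge-Ch_2\Lambda\quad a.s.$$

*Conversely, $\rho_{\rm mean}\ge ch_1\Lambda$ and $\rho_{\rm as}\ge ch_2\Lambda$. Each of these two rates is reached by a scale-invariant rule $\sigma_n=\sigma(X_n)$.*

The theorem is the union of Propositions 2, 3 and 4 below.

### 3.1 The selected offspring

Fix a parent $x$ and a step-size $\sigma$. Let $Y=x+\sigma N$ be a generic offspring and $Y^*=x+\sigma N^*$ the selected one. The *drift* of a function $g$ is $\mathbb Eg(Y^*)-g(x)$. After the first generation all coordinates are almost surely non-zero, so the logarithms below are defined.

Let $F$ and $p$ be the distribution function and density of $f(Y)$. The law of $Y^*$ has density $W=\lambda(1-F(f(Y)))^{\lambda-1}\le\lambda$ with respect to that of $Y$. Integrating out the other coordinates, $Y_I^*$ has density $W_I(f_I(Y))$ with respect to $Y_I$, where

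$$-W_I'(a)=\lambda(\lambda-1)\,\mathbb E\Big[\big((1-F)^{\lambda-2}p\big)\big(a+f_{I^c}(Y)\big)\Big]\ge0.\tag{3}$$

**LEMMA 1.** *For every index set $I$:*

*(a) $f_I(Y^*)$ is stochastically smaller than $f_I(Y)$. In particular $\mathbb EY_i^{*2}\le x_i^2+\sigma^2$.*

*(b) $|\mathbb Eg(Y^*)-\mathbb Eg(Y)|\le\sqrt\lambda\,\mathrm{sd}\,g(Y)$. If $g$ depends only on $Y_I$, the factor $\sqrt\lambda$ can be replaced by $\|W_I'\|_\infty\,\mathrm{sd}f_I(Y)$.*

*(c)* $$\mathbb Ef_I(Y^*)\le f_I(x)-c_*\sigma\big(\|Hx_I\|-\|Hx_{I^c}\|\big)+\lambda\sigma^2\tau/2.\tag{4}$$

PROOF: Part (a) holds because $W_I$ is non-increasing. Part (b) is the Cauchy–Schwarz inequality for the covariance of $g$ with $W$ or $W_I$. For (c), compare $Y^*$ with the offspring minimizing $\langle Hx_I,N^k\rangle$. This gives $\mathbb Ef(Y^*)\le f(x)-c_*\sigma\|Hx_I\|+\lambda\sigma^2\tau/2$. By convexity, $\mathbb Ef_{I^c}(Y^*)\ge f_{I^c}(x)-c_*\sigma\|Hx_{I^c}\|$. Subtract the two inequalities. □

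### 3.2 Bounds for every rule

Selection acts strongly on the flat coordinates only if the step-size is large, and large steps inflate the other coordinates. We measure both effects by one quantity.

Fix $m\ge6$. Cut the indices $3,\dots,d-2$ into as many consecutive blocks $B_j$ of size $m$ as possible, perhaps none. Let $d'$ be the number of indices used, and put

$$r_j=\frac{\|x_{B_j}\|}\sigma,\qquad V(x)=m\sum_j\ln\|x_{B_j}\|,\qquad S^2=\sum_j\frac{m^2}{m+r_j^2}.\tag{5}$$

Then $V(x)\le d'\ln\|x\|$ and $S^2\le d$. The number $S$ plays the role of the normalized step-size $\sigma^*$ of [4]. Outside Section 4 we only need $m=6$.

**LEMMA 2.** *We have $\mathbb EV(Y)-V(x)\ge(1-\frac2m)\frac{S^2}2$ and $\mathrm{Var}\,V(Y)\le\frac m{m-4}S^2$. The drift of $V$ is at least $S^2/3-CS$. With $\varepsilon_m=C/\sqrt m$, it is also at least $(1-\varepsilon_m)S^2/2-(1+\varepsilon_m)c_*S$.*

PROOF: Take $\sigma=1$ and one block $y\in\mathbb R^m$ of norm $r$. The heat equation and Jensen's inequality give

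$$\mathbb E\ln\|y+N\|-\ln r=\frac{m-2}2\int_0^1\mathbb E\|y+\sqrt tN\|^{-2}dt\ge\frac{m-2}{2(m+r^2)}.$$

The variable $\|y+N\|^2$ is $\chi^2_{m+2\nu}$, with $\nu$ Poisson of mean $r^2/2$. Hence

$$\mathbb E\|y+N\|^{-2}=\mathbb E\frac1{m-2+2\nu}\le\frac1{m-4+r^2},$$

where we used $r^2\,\mathbb E\frac1{m-2+2\nu}=\mathbb E\frac{2\nu}{m-4+2\nu}$. The Gaussian Poincaré inequality now bounds the variance, and Lemma 1(b) gives the first drift bound.

Likewise, $\mathbb E\|y+N\|^{-4}=\mathbb E\frac1{(m-2+2\nu)(m-4+2\nu)}\le C(m+r^2)^{-2}$. Write $V(Y)-\mathbb EV(Y)=\langle b,N\rangle+\zeta$, where $\zeta$ collects the Hermite components of degree at least two. Then $\|b\|^2\le\mathrm{Var}\,V(Y)$ and

$$\mathbb E\zeta^2\le\tfrac12\mathbb E\|\nabla^2V(Y)\|_F^2=\tfrac12\sum_jm^3\,\mathbb E\|Y_{B_j}\|^{-4}\le CS^4/m.$$

Selection lowers the mean of $\langle b,N\rangle$ by at most $c_*\|b\|$, and that of $\zeta$ by at most $CS^2/\sqrt m$. □

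**LEMMA 3.** *For $I\subset\{1,2\}$, $\ \sigma^2\|W_I'\|_\infty\le C_m\Lambda(1+S)$.*

PROOF: Take $\sigma=1$. By Eq. 3, $|W_I'|$ is at most $\lambda^2$ times the density of $f(Y')-f_{I^c}(Y)$, where $Y'$ is an independent copy of $Y$. We bound this density by Fourier inversion. For $t\ge0$, the characteristic function of $h_iY_i^2/2$ has modulus

$$\phi_i(t)=(1+t^2h_i^2)^{-1/4}\exp\Big(-\frac{t^2h_i^2x_i^2}{2(1+t^2h_i^2)}\Big)\le\exp\Big(-\frac{1+x_i^2}8\min(1,th_i)^2\Big).$$

Since $d\notin I$, it suffices to integrate $\Theta=\phi_d^2\,\phi_{d-1}\prod_j\prod_{i\in B_j}\phi_i$.

Let $k_j$ be the smallest eigenvalue in $B_j$. The eigenvalues in $B_j$ are at most $k_{j+1}$, and this comparison covers all but at most $3m$ indices. So for non-decreasing $\chi\ge0$, Cauchy–Schwarz gives

$$\sum_i\chi(h_i)-3m\chi(h_d)\le m\sum_j\chi(k_j)\le S\Big(\sum_j(m+r_j^2)\chi(k_j)^2\Big)^{1/2}.\tag{6}$$

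Take $\chi(h)=\min(1,th)$ and $T(t)=\sum_i\min(1,th_i)$. If $T\ge6m$, the product over the blocks is at most $\exp(-T^2/(32S^2))$. In all cases, therefore,

$$\Theta(t)\le\min\Big(1,\frac{C_m(1+S)}{T(t)}\Big)^2(1+t^2h_d^2)^{-1/2}(1+t^2h_{d-1}^2)^{-1/4}.\tag{7}$$

For $t\le1/h_d$ we have $T=t\tau$, and this range contributes at most $C_m(1+S)/\tau$. Beyond it we keep only one power of the minimum. For $1/h_d\le t\le1/h_{d-1}$ we have $T=1+t\tau'$, and

$$\int_{1/h_d}^\infty\frac{dt}{th_d(1+t\tau')}=\Lambda.$$

For $t\ge1/h_{d-1}$ we have $T\ge\tau/h_d$, and the last two factors of Eq. 7 have integral at most $2/h_d$. Since $1/\tau\le\Lambda$, the lemma follows. □

**PROPOSITION 2.** *For every rule, $\liminf\frac1n\ln\|X_n\|\ge-Ch_2\Lambda$ almost surely.*

PROOF: Let $I=\{1,2\}$ and $s=\sigma/\|x_I\|$. We have $\mathrm{sd}f_I(Y)\le h_2\sigma(\|x_I\|^2+\sigma^2)^{1/2}$. Proposition 1, Lemma 1(b) and Lemma 3 yield

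$$\mathbb E\ln\|Y_I^*\|-\ln\|x_I\|\ge\Gamma(s)-C_mh_2\Lambda(1+S).\tag{8}$$

Put $\alpha=h_2\Lambda$. By Lemma 2, the function $\ln\|x_I\|+\alpha V(x)$ has drift at least

$$\alpha\big(S^2/3-C(1+S)\big)\ge-C\alpha,$$

whatever $\sigma$ is. Its conditional variances are bounded, and it is at most $(1+\alpha d')\ln\|x\|$. Apply (LLN). □

**PROPOSITION 3.** *For every rule, $\liminf\frac1n\ln\mathbb E\|X_n\|\ge-Ch_1\Lambda$.*

PROOF: Put $\alpha=h_1\Lambda$. We will choose a large $C_1$ and then a small $c_0$, both depending only on $\lambda$.

*The case $\alpha d\ge c_0$.* Let $r=\|x\|/\sigma$. The computation in Lemma 2, applied to the whole vector, shows that $\ln(\|Y\|/\|x\|)$ has mean at least $d/(6(d+r^2))$ and variance at most $\mathbb E(d-2+2\nu)^{-1}\le C/(d+r^2)$. By Lemma 1(b), the drift of $\ln\|x\|$ is at least $-C/d\ge-C\alpha/c_0$. Jensen's inequality finishes this case.

*The case $\alpha d<c_0$.* Let $\varepsilon=C_1\alpha$ and $\theta=\alpha d'$, with $c_0$ so small that $\varepsilon d\le1$ and $\theta\le1/2$. Put $A=\mathrm{diag}(1,\sqrt\varepsilon,\dots,\sqrt\varepsilon)$ and $M(x)=\|Ax\|$. We claim that if $M(x)=1$, then

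$$\mathbb EM(Y^*)^{1-\theta}\ge1-C\alpha(1+S).\tag{9}$$

If $\sigma\ge8\lambda$, then $|Y_1^*|\ge4$ with probability at least $1/2$, and the left side is at least 1.

Now let $\sigma<8\lambda$. Put $v=Y^*-x$ and decompose $Av=aAx+v_\perp$ orthogonally. We use

$$M(Y^*)\ge1+a+\frac{\|v_\perp\|^2}{2+2\|Av\|},\qquad t^{1-\theta}\ge1+(1-\theta)(t-1)-\theta(t-1)^2.$$

The second inequality is the tangent bound for $t^{-\theta}$ at 1, multiplied by $t$. With $q=1-x_1^2=\varepsilon\sum_{i\ge2}x_i^2$, we estimate three terms.

- $\mathbb E(M(Y^*)-1)^2\le\mathbb E\|Av\|^2\le2\lambda\sigma^2$.
- Without selection, $v_\perp$ would be Gaussian with mean square $\sigma^2(q(1-\varepsilon)+\varepsilon(d-1))\ge\sigma^2(q+\varepsilon d/3)$. By (SB), $W\le\lambda$ and Markov's inequality, the fraction above has mean at least $c\sigma^2(q+\varepsilon d)$, where $c$ does not depend on $C_1$.
- We have $a=x_1v_1+\varepsilon\sum_{i\ge2}x_iv_i$. Lemmas 1(b) and 3 with $I=\{1\}$ give $|\mathbb Ev_1|\le C\alpha(1+S)$. The second term of $a$ has mean at least $-c_*\sigma\sqrt{\varepsilon q}$.

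Hence

$$\mathbb EM(Y^*)^{1-\theta}\ge1-C\alpha(1+S)+\big(c\sigma^2q-c_*\sigma\sqrt{\varepsilon q}\big)+\sigma^2d\,(c\varepsilon-2\lambda\alpha).$$

The last term is non-negative for large $C_1$, and the one before it is at least $-C\varepsilon$. This proves Eq. 9. Since $\alpha(1+S)\le2c_0$, for small $c_0$ its right side is at least $1/2$ and at least $e^{-2C\alpha(1+S)}$.

Consider the probability density $\widetilde W=W\,M(Y)^{1-\theta}/\mathbb EM(Y^*)^{1-\theta}$. The denominator is at least $\max(1/2,c\sigma^{1-\theta})$, and $\mathbb EM(Y)^2\le1+2\sigma^2$. So $\|\widetilde W\|_{L^2}\le C$, and Lemma 2 gives $\mathbb E[\widetilde WV(Y)]\ge V(x)+S^2/3-CS$.

Define $\Omega=M^{1-\theta}e^{\alpha V}$. Jensen's inequality under $\widetilde W$ gives

$$\mathbb E\,\Omega(Y^*)\ge\Omega(x)\exp\big(\alpha(S^2/3-C(1+S))\big)\ge e^{-C\alpha}\,\Omega(x).$$

By homogeneity this holds without the normalization $M(x)=1$. Iterate it and use $\Omega(x)\le\|x\|$. □

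### 3.3 Rules that reach the bounds

The first case of the next lemma uses a step-size proportional to the gradient, as in [2, 14]. The second case produces the logarithm in $\Lambda$.

**LEMMA 4.** *For every $K\ge0$ there are a form $Q(x)=\sum a_ix_i^2$, with $a_i>0$ and $\sum a_i=1$, and a scale-invariant step-size $\sigma(x)$ such that*

$$\mathbb EQ(Y^*)+K\sigma^2\le Q(x)-c_K\Lambda\Big(h_1a_1x_1^2+h_2\sum_{i\ge2}a_ix_i^2\Big).\tag{10}$$

PROOF: Let $K'$ be large in terms of $K$ and $\lambda$.

*The case $h_d\le K'\tau'$.* Take $Q=2f/\tau$ and $\sigma=c_*\|Hx\|/((\lambda+K)\tau)$. By Eq. 4, the left side of Eq. 10 is at most $Q(x)-c_K\sum_i(h_i/\tau)a_ix_i^2$. Moreover $1/\tau\ge\Lambda/(K'+1)$.

*The case $h_d>K'\tau'$.* Let $I=\{1,\dots,d-1\}$ and

$$Q=x_d^2/2+f_I/\tau',\qquad g=\|Hx_I\|,\qquad v=g\sqrt{\Lambda/\tau'}.$$

Since $v^2=2\Lambda\sum_{i<d}h_ia_ix_i^2$ and $h_2\Lambda\le1$, a decrease by $c_K(v^2+x_d^2)$ suffices. Also $h_d\Lambda\ge1$, so $g\le h_dv\sqrt{\tau'/h_d}$.

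We first show that if $\sigma\ge|x_d|$ and $\delta=g/(h_d\sigma)\in(0,1)$, then

$$\mathbb Ef_I(Y)-\mathbb Ef_I(Y^*)\ge c\,g^2\ln(1/\delta)/h_d.\tag{11}$$

For the offspring $Y^k$, put $A_k=f_I(Y^k)$ and $b_k=(Y_d^k)^2/(2\sigma^2)$. Let $E$ be the event that offspring 1 wins, and $E'$ the same event after $A_1$ and $A_2$ are exchanged. By exchangeability, the left side of Eq. 11 equals

$$(\lambda-1)\,\mathbb E[(A_2-A_1)1_E]=(\lambda-1)\,\mathbb E\big[(A_2-A_1)_+(1_E-1_{E'})\big].$$

The last integrand is non-negative. It is at least $\sigma g$ when the following two independent events both occur.

- $A_1=\min_kA_k$ and $A_2-A_1>\sigma g$. Reversing all mutations changes the sign of the linear part of $A_2-A_1$ and preserves its quadratic part. Hence $\mathbb P(|A_2-A_1|>\sigma g)\ge c$, and by exchangeability the event has probability at least $c$.
- $b_1<b_2<b_1+\delta$ and $b_1\le1$, with $b_k\ge1$ for $k\ge3$. The $b_k$ have density at least $c/\sqrt b$ on $(0,2)$. So this event has probability at least $c\int_\delta^1\delta\,db/b=c\,\delta\ln(1/\delta)$.

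This proves Eq. 11. Now choose a small $\varepsilon$ depending on $K$ and $\lambda$, and after it $K'$.

If $|x_d|\le\varepsilon v$, take $\sigma=\varepsilon v$. Then $\delta\le\varepsilon^{-1}\sqrt{\tau'/h_d}$, so $\ln(1/\delta)\ge h_d\Lambda/4$. By Eq. 11 and Lemma 1(a), the left side of Eq. 10 is at most $Q(x)+(K+1)\varepsilon^2v^2-cv^2$. This suffices.

If $|x_d|>\varepsilon v$, then $g\le h_d|x_d|/2$. By Eq. 4 for the set $\{d\}$ and Lemma 1(a), the left side of Eq. 10 is at most $Q(x)-c_*\sigma|x_d|/2+(\lambda+K+1)\sigma^2$. Take $\sigma=c_*|x_d|/(4(\lambda+K+1))$. □

**PROPOSITION 4.** *Scale-invariant rules give $\rho_{\rm mean}\ge ch_1\Lambda$ and $\rho_{\rm as}\ge ch_2\Lambda$.*

PROOF: Lemma 4 with $K=0$ gives $\mathbb EQ(X_n)\le(1-ch_1\Lambda)^nQ(X_0)$, and the first claim follows.

By Proposition 1 there is $\delta>0$ with $\mathbb E\ln((1+N/2)^2+\delta)\le-1/20$. Take $K=120/\delta$, the form $Q$ of Lemma 4, and $U=Kx_1^2+Q$.

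If $\sum_{i\ge2}a_ix_i^2\ge x_1^2$, use the step-size of Lemma 4. This sum is then at least $U/(K+2)$. By Lemma 1(a) and Eq. 10, $\mathbb EU(Y^*)\le(1-ch_2\Lambda)U(x)$.

Otherwise make a *kick*, $\sigma=|x_1|/2$. Then $\mathbb EQ(Y^*)\le3x_1^2$ and

$$\ln\frac{U(Y^*)}{U(x)}\le\ln\Big(\frac{Y_1^{*2}}{x_1^2}+\delta\Big)+\frac{Q(Y^*)}{\delta Kx_1^2}.$$

By Lemma 1(a), the right side has mean at most $-1/40$.

In both cases $\ln U$ has drift at most $-ch_2\Lambda$. It differs from $2\ln\|x\|$ by a bounded amount, so its conditional variances are bounded and (LLN) applies. □

## 4. ASYMPTOTIC ESTIMATION OF THE OPTIMAL RATE

**THEOREM 2.** *Fix $\lambda\ge2$. Along any sequence of Hessians with $h_d/\tau\to0$,*

$$\rho_{\rm as}\le\big(2c_{1,\lambda}^2+o(1)\big)\frac{h_2}\tau.$$

*If in addition $dh_2/\tau\to0$, then equality holds.*

For example, both conditions hold for $h_i=i^k$ with fixed $k>0$.

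PROOF OF THE UPPER BOUND: Let $\alpha=h_2/\tau$, so that $\alpha\to0$. Note that $\Lambda\tau\to1$. Fix a large $m$ and let $I=\{1,2\}$. By Eq. 8, the drift of $\ln\|x_I\|+\alpha V$ is at least

$$\Gamma(s)+\alpha\big(S^2/3-C_m(1+S)\big).$$

This is non-negative if $S$ exceeds some $K=K(m,\lambda)$. For any fixed $\delta\in(0,1)$, it is also eventually non-negative for all $s\ge\delta$. It remains to treat $S\le K$ and $s\le\delta$.

Let $e=x_I/\|x_I\|$. By Proposition 1 and Lemmas 1(b) and 3, replacing $\ln(\|Y_I\|/\|x_I\|)$ by $s\langle e,N\rangle$ changes its covariance with $W_I$ by at most $C_m\alpha s$. Gaussian integration by parts gives

$$s\,\mathbb E[W_I\langle e,N\rangle]=s\sigma\,\mathbb E\big[W_I'(f_I(Y))\langle e,HY\rangle\big]\ge-h_2\sigma^2J-C_m\alpha s,$$

where $J=-\mathbb EW_I'(f_I(Y))=\lambda(\lambda-1)\int(1-F)^{\lambda-2}p^2$. We claim that

$$\tau\sigma^2J\le c_*S+o(1)\qquad\text{uniformly for }S\le K.\tag{12}$$

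Take $\sigma=1$ and $g=\|Hx\|$. We have $\mathrm{Tr}\,H^2\le h_d\tau=o(\tau^2)$. Hence Eq. 6 with $\chi(h)=h$ gives $Sg\ge(1-o(1))\tau$. For the same reason, $(f(Y)-\mathbb Ef(Y))/\tau$ differs by $o(1)$ in $L^2$ from a centred normal variable of standard deviation $g/\tau\ge1/(2K)$.

The two distribution functions are therefore uniformly close, and the characteristic functions are close on bounded sets. The squared modulus of the characteristic function of $f(Y)$ is at most $\Theta$. Keeping both powers of the minimum in Eq. 7 gives

$$\tau\int_{A/\tau}^\infty\Theta\le C_m(1/A+h_d/\tau)\qquad\text{for every }A>0.$$

By Plancherel's theorem, the two densities differ by $o(1)$ in $L^2$. For the standard normal law the functional $J$ equals $c_*$. So $\tau J=c_*\tau/g+o(1)$, which proves Eq. 12.

By Lemma 2 and $\Gamma\ge0$, the drift divided by $\alpha$ is thus at least

$$(1-\varepsilon_m)\frac{S^2}2-(2+\varepsilon_m)c_*S-C_m\delta-o(1)\ge-\frac{(2+\varepsilon_m)^2c_*^2}{2(1-\varepsilon_m)}-C_m\delta-o(1).$$

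Conclude as in Proposition 2. Then let $\delta\to0$ and $m\to\infty$. □

For the converse we need a rigorous one-sided form of the mean-value equations of [5].

**LEMMA 5.** *Let $0<\varepsilon<1$, and let $h_d/\tau$ be small enough in terms of $\varepsilon$ and $\lambda$. If $\sigma=\eta\|Hx\|/c_*$ with $0<\eta\le2c_*^2/\tau$, then for all $i$*

$$\mathbb EY_i^{*2}\le\big(1-2(1-\varepsilon)\eta h_i\big)x_i^2+(1+\varepsilon)\sigma^2.\tag{13}$$

PROOF: Take a sequence of counterexamples with $h_d/\tau\to0$ and $\sigma=1$. We pass to subsequences freely. Here $g=\|Hx\|=c_*/\eta\ge\tau/(2c_*)$. Hence $(f(Y)-\mathbb Ef(Y))/g$ is the standard normal variable $\xi=\langle Hx,N\rangle/g$ plus a quadratic term tending to 0 in $L^2$.

If $x_i$ stays bounded, then $\eta h_ix_i^2\to0$, and Lemma 1(a) gives Eq. 13. So let $|x_i|\to\infty$ and put $\vartheta=h_i|x_i|/g$. Then $(Y_i^2-\mathbb EY_i^2)/(2x_i)-N_i\to0$ in $L^2$. It suffices to show that

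$$\mathrm{Cov}(W,Y_i^2)\le-(2c_*-o(1))\,h_ix_i^2/g.$$

If $\vartheta$ stays away from 0, this follows because $W-\lambda\Phi(-\xi)^{\lambda-1}\to0$ in $L^2$, where $\Phi$ is the normal distribution function.

Let $\vartheta\to0$ and $I=\{i\}$. After centring and division by $g$, both $f(Y)$ and $f_{I^c}(Y)$ converge to the standard normal law in total variation. Indeed, given the part of $N$ orthogonal to its linear term, each is a quadratic polynomial in one normal variable whose coefficients tend in probability to those of the identity map.

Put $A=f_I(Y)$. In Eq. 3, truncate both normalized densities at height 1 and pass to the limit. This gives $-gW_I'(a)\ge c_*-o(1)$ uniformly for $|a-\mathbb EA|\le\sqrt\vartheta g$, while $\mathrm{sd}\,A\sim\vartheta g$. With an independent copy $A'$,

$$\mathrm{Cov}(W,A)=\tfrac12\mathbb E\big[(W_I(A)-W_I(A'))(A-A')\big]\le-(c_*-o(1))\,h_i^2x_i^2/g.$$

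Multiply by $2/h_i$. □

PROOF OF THE LOWER BOUND IN THEOREM 2: Fix $0<\varepsilon<1/8$. Constants may now depend on $\varepsilon$. Put $\omega=h_2/\tau$, $r=(1-\varepsilon)h_2$ and

$$a_i=\frac{h_i^2}{\tau(h_i-r)},\qquad Q=\sum_{i\ge2}a_ix_i^2,\qquad U=x_1^2+Q.$$

Then $h_i/\tau\le a_i\le h_i/(\varepsilon\tau)$, and $\sum a_i\le1+d\omega/\varepsilon=1+o(1)$. The rule repeats a cycle of three phases. We normalize $U=1$ at the start of the cycle.

*Fast phase.* Make $\lceil1/\omega\rceil$ steps as in Lemma 5, with $\eta=2(1-4\varepsilon)c_*^2/\tau$. Sum Eq. 13 with weights $a_i$, and use $a_ih_i=a_ir+h_i^2/\tau$. For all late members of the sequence,

$$\mathbb EQ(Y^*)\le\big(1-2(1-\varepsilon)\eta r\big)Q-\varepsilon\sigma^2+C\omega^2x_1^2.$$

So $\mathbb E(Q+\varepsilon x_1^2)$ grows by at most a factor $1+C\omega^2$ per step, and $\mathbb EU\le2/\varepsilon$ throughout. At the end of the phase,

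$$\mathbb EQ\le e^{-\chi}+o(1),\qquad\chi=4c_*^2(1-\varepsilon)^2(1-4\varepsilon).$$

*Kicks.* Make $k$ steps with $\sigma=|x_1|/2$, and let $y$ be the resulting first coordinate. By Proposition 1, $\mathbb E|1+N/2|^\theta<1$ for some $\theta\in(0,1)$. By Lemma 1(a), $\mathbb E|y|^\theta\to0$ as $k\to\infty$, uniformly along the sequence. The displacement $v$ during this phase satisfies $\mathbb Ev_i^2\le C_k$ for all $i$, and afterwards $\mathbb EU\le C_k$.

*Slow phase.* Make $\lceil d/\gamma^2\rceil$ steps with $\eta=\gamma/\tau$, for a small $\gamma$. By Eq. 13, the quantity $2f/\tau\le U$ has drift at most $-(c_*^2/\gamma-2)\sigma^2$. Hence $\mathbb E\sum\sigma^2\le C_k\gamma$ over this phase.

By Eq. 13 again, each $\mathbb Ex_i^2$ is multiplied by at most $e^{-h_id/(\gamma\tau)}$, up to an added $C_k\gamma$. Since $\sum a_ie^{-h_id/(\gamma\tau)}\le\gamma/\varepsilon$, the displacement $v$ is almost erased. Precisely, for any $\delta>0$, the inequality $(x_i+v_i)^2\le(1+\delta)x_i^2+(1+1/\delta)v_i^2$ gives at the end of the cycle

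$$\mathbb EQ\le(1+\delta)e^{-\chi}+C_{k,\delta}\gamma+o(1).$$

Conditionally on the state after the kicks, the final $U$ has mean at most $y^2+Z$, where $Z$ is the conditional mean of the final $Q$ plus the slow phase's $\sum\sigma^2$. So $\mathbb EZ$ obeys the last bound too, and

$$\mathbb E\ln U\le\ln(\mathbb EZ+\delta)+\mathbb E\ln(1+y^2/\delta).$$

Choose $\delta$, then $k$, then $\gamma$, so that the right side is eventually at most $-\chi+\varepsilon$.

The cycle has length $(1+o(1))/\omega$, because $d\omega\to0$. All step-sizes are at most $C_H\|X_n\|$, so the increments of $\ln\|X_n\|$ have bounded conditional second moments. Apply (LLN) to the cycles, and Borel–Cantelli within them. Since $U$ is a squared norm, $\rho_{\rm as}\ge(\chi-\varepsilon-o(1))\,\omega/2$. Let $\varepsilon\to0$. □

## 5. PRACTICAL RELEVANCE

Practical strategies use recombination, and they do not know the optimum. We address both points.

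### 5.1 Recombination

**PROPOSITION 5.** *Let $d\ge4$ and $w\in\mathbb R^\lambda\setminus\{0\}$. Replace Eq. 1 by $X_{n+1}=X_n+\sigma_n\sum_kw_kN_n^{k:\lambda}$, with the mutations sorted by fitness. For every rule, $\liminf\frac1n\ln\|X_n\|\ge-C_wh_2\Lambda$ almost surely.*

PROOF: The sorted sample has density at most $\lambda!$ with respect to the unsorted one, for which the new point is distributed as $x+\sigma\|w\|N$. Replacing $\sigma$ by $\sigma\|w\|$ changes $S$ by a bounded factor. By Lemma 2, $V$ has drift at least $c_wS^2-C_wS$.

Let $I=\{1,2\}$. The $I$-components of the sorted sample have relative density

$$\lambda!\,\mathbb P(a_1+Z_1<\dots<a_\lambda+Z_\lambda),$$

evaluated at $a_k=f_I(Y^k)$, where the $Z_k$ are independent copies of $f_{I^c}(Y)$. This function is Lipschitz in each $a_k$, with constant $2\lambda!$ times the maximal density of $Z_1-Z_2$. Since $d-1,d\notin I$, the proof of Lemma 3 bounds that density by $C\Lambda(1+S)/\sigma^2$.

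The relative density therefore has standard deviation at most $C\Lambda(1+S)\,\mathrm{sd}f_I(Y)/\sigma^2$. As in Eq. 8, $\ln\|x_I\|$ has drift at least $-C_wh_2\Lambda(1+S)$. Conclude as in Proposition 2. □

This covers cumulative step-size adaptation with any cumulation and damping parameters.

### 5.2 A comparison-based rule

**THEOREM 3.** *Let $\lambda\ge2$. There are $c,\beta_0>0$, depending only on $\lambda$, with the following property. For all $0<\beta\le\beta_0$ and $\beta\le\omega\le1$ there is a randomized rule, observing only whether an offspring is better than its parent, such that*

$$\limsup\frac1n\ln\|X_n\|\le-\frac{c\,\omega}{\ln^3(1/\beta)}\quad a.s.$$

*for every $X_0$ and every $H$ with $\beta\le h_1/\tau\le2\beta$ and $h_2/\tau\ge\omega$.*

The rule knows neither the optimum nor any eigenvector. On the cigar with large $\kappa$, its rate is at least $c/(d\ln^3(d\kappa))$.

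**The rule.** It keeps a scale $u>0$, with an arbitrary initial value. It uses constants $K_1,a,R,\gamma$ that will depend only on $\lambda$, and we set $\beta_0=\gamma^6$. Let $D_j=2^{-j}u/\gamma$. Let $L$ be the least integer with $\sqrt\omega D_L\le\beta u/K_1$, and let $n_0=\lceil L^2/(\gamma^6\omega)\rceil$.

- A *descent* consists of stages $j=0,\dots,L-1$. Stage $j$ uses $\sigma=\gamma^2D_j/\sqrt{n_0}$, for a number of generations drawn uniformly from $\{0,\dots,n_0-1\}$.
- A *test* is one generation with $\sigma=\beta u$. It succeeds if the first offspring is better than the parent.
- A *cycle* begins with $R$ rounds, each a descent followed by a test. If fewer than $R/4$ tests succeed, $u$ is halved. Otherwise the rule makes one kick with $\sigma=au$ and one more descent, and then doubles $u$.

A cycle lasts at most $C\ln^3(1/\beta)/\omega$ generations.

For the analysis, scale $f$ so that $\tau=1$. Let $z=x_{\{2,\dots,d\}}$ and

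$$D=\sqrt{z^THz},\qquad G=\|Hz\|\ge\sqrt\omega D,\qquad P=\sqrt{x_1^2+D^2}.$$

**LEMMA 6.** *A descent has $\sum\sigma^2\le2\gamma^2u^2$. If it starts with $P\le u/\gamma$, then it ends with $D\le\sqrt\gamma u$ with probability at least $1-C\gamma$, and with $G\le\beta u/K_1$ with probability at least $1-CK_1(\gamma+P/u)$.*

PROOF: The first claim is a geometric sum. By Lemma 1(a), it implies $\mathbb E|x_1|\le P+2\gamma u$ throughout, where $P$ is the initial value.

Say that stage $j$ *fails* if it ends with $G>\sqrt\omega D_{j+1}$. If no earlier stage has failed, it starts with $D\le D_j$. Sum Eq. 4, with $I=\{2,\dots,d\}$, over $n_0$ generations. Because the length of the stage is uniform, its final $G$ satisfies

$$\mathbb E[G;\text{ no earlier failure}]\le\frac{CD_j}{\gamma^2\sqrt{n_0}}+2\beta(P+2\gamma u).$$

By Markov's inequality, the probability of a failure among the first $j$ stages is at most

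$$C\gamma+C\beta(P+\gamma u)/(\sqrt\omega D_j).$$

Taking $j=L$ proves the claim on $G$.

Next take the first $j$ with $D_j\le\gamma u$. Since $\beta/\sqrt\omega\le\gamma^3$, we have $j\le L$, and the failure probability is at most $C\gamma$. The remaining stages add at most $2\gamma^2u^2$ to $\mathbb ED^2$. Markov's inequality gives the claim on $D$. □

PROOF OF THEOREM 3: We choose $K_1,K,a,K_2,R,\gamma$ in this order. Below, $o(1)$ refers to $\gamma\to0$, uniformly in $H$ and in the state.

*The tests.* With $\xi=-\langle Hx,N\rangle/\|Hx\|$, a test succeeds when $\xi\|Hx\|/(\beta u)>N^THN/2$. Here $\xi$ is standard normal and $\mathbb EN^THN=1$. By Markov's inequality and (SB), for large $K_1$ the success probability is at least $3/8$ if $\|Hx\|\ge K_1\beta u$, and at most $1/16$ if $\|Hx\|\le2\beta u/K_1$.

We have $\beta P\le\|Hx\|\le2\beta|x_1|+G$. By Lemma 6, for large $K\ge K_1$ and small $\gamma$:

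- a test made with $P\ge Ku$ succeeds with probability at least $3/8$;
- a round begun with $P\le u/K$ succeeds with probability at most $1/8$.

*The potential.* As in [1], we penalize a badly adapted scale. Let $b=a^2/(100K^2)$ and

$$\psi(s)=\ln^+(8Ks)+b\,\Big|\ln\frac{\max(s,1/(8K))}{2K}\Big|,\qquad\Psi=\ln u+\psi(P/u).$$

The function $\psi$ is non-decreasing and $8K$-Lipschitz, and $\Psi\ge\ln\max(P,u)$. For small $a$,

$$-\ln2+\psi(2s)-\psi(s)\le-b\ln2\qquad(s\le K),\tag{14}$$

$$\ln2+\mathbb E\psi(|s+aN|/2)-\psi(s)\le-b/2\qquad(s\ge1/(2K)).\tag{15}$$

Equation 14 is immediate. In Eq. 15, the first term of $\psi$ together with $\ln2$ contributes at most

$$\mathbb E\ln\max(|1+aN/s|,1/2)\le-a^2/(4s^2).$$

The second term contributes at most $b(4Ka-\ln2)$ if $s\ge4K$, and at most $b(4Ka+\ln2)$ otherwise. Both cases give Eq. 15 when $4Ka\le1/10$.

*Small fluctuations.* Normalize $u=1$ at the start of a cycle. Let $s$ and $P'$ be the initial and final values of $P$. Apart from the kick, the cycle has $\sum\sigma^2\le5R\gamma^2$.

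By Lemma 1(a) and the Poincaré inequality, $\sqrt{P^2+\gamma}$ has drift at most $\sigma^2/\sqrt\gamma$ and conditional variance at most $\lambda\sigma^2$. By Doob's inequality, the largest increase of $P$ over any stretch without the kick is $o(1)$ in $L^2$. The same holds for $|x_1|$. The kick changes $P$ by at most $Ca$ in $L^2$.

*Wrong decisions.* Call the decision wrong if the rule kicks although $s<1/(2K)$, or halves $u$ although $P\ge K$ before every test. By the bounds on the tests and Azuma's inequality, this has probability at most $2e^{-R/32}+o(1)$.

The increment of $\Psi$ is always at most $3+8K(P'-s)_+$, which is bounded in $L^2$. So the contribution of wrong decisions to its mean is at most $CKe^{-R/64}+o(1)$.

*Right decisions.* There are three cases, and the errors $o(1)$ are in $L^1$.

1. The rule halves $u$. Then $P'\le\min(s,K)+o(1)$, and Eq. 14 gives an increment at most $-b\ln2+o(1)$.
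2. The rule kicks and $s>K_2\ge4K$. The increment is at most $-b\ln2+2(P'-s)_+/s$. For large $K_2$, its mean given the state before the kick is at most $-b/2+o(1)$.
3. The rule kicks and $1/(2K)\le s\le K_2$. By Lemma 1(a), $|x_1|$ after the kick is conditionally stochastically smaller than $|s+aN|+o(1)$. The last descent starts with $P\le1/\gamma$ with probability $1-o(1)$. By Lemma 6 and the $L^2$ bounds, it leaves $D=o(1)$, and it increases $|x_1|$ by $o(1)$. Equation 15 gives a conditional mean increment at most $-b/2+o(1)$.

For large $R$ and small $\gamma$, the mean increment of $\Psi$ over a cycle is therefore at most $-b/4$, from every state. The largest displacement within a cycle, divided by $u$, has bounded second moment, and so does the increment of $\Psi$. Apply (LLN) to the cycles and Borel–Cantelli within them, and divide by the maximal cycle length. □

## 6. SUMMARY AND CONCLUSION

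For $d\ge3$, the best step-size control of the $(1,\lambda)$-ES on a positive definite quadratic has rate of order $h_1\Lambda$ in mean and $h_2\Lambda$ almost surely. For the usual test functions, up to factors depending on $\lambda$:

| Function | Spectrum | $\rho_{\rm mean}$ | $\rho_{\rm as}$ |
|---|---|---|---|
| sphere | $1,\dots,1$ | $1/d$ | $1/d$ |
| cigar | $1,\kappa,\dots,\kappa$ | $1/(d\kappa)$ | $1/d$ |
| two long axes ($d\ge4$) | $1,1,\kappa,\dots,\kappa$ | $1/(d\kappa)$ | $1/(d\kappa)$ |
| discus | $1,\dots,1,\kappa$ | $\frac1\kappa\ln(1+\frac\kappa d)$ | $\frac1\kappa\ln(1+\frac\kappa d)$ |

On the sphere, the distinction drawn in [4] is a finite-dimensional correction. On ellipsoids it decides which eigenvalue matters. Three limitations remain.

- We have not determined the exact asymptotic constant for convergence in mean, nor how the constants of Theorem 1 depend on $\lambda$.
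- The rule of Theorem 3 shows what comparisons make possible, but it is not meant for use. It needs $\beta$ and $\omega$, its constants are poor, and we do not claim that the logarithmic loss is optimal.
- The bounds concern non-elitist selection among independent offspring with one step-size per generation. They do not cover self-adaptation with a separate step-size for each offspring.
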